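\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Sol}{Sol}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{rem}{Remark}

\begin{document}

\title[A short convergence proof for a splitting algorithm]
{A short convergence proof for a splitting algorithm for fixed points
and equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the splitting algorithm of Muu and Le for a paramonotone equilibrium
problem coupled with a fixed point problem in a Hilbert space, and give a short,
self-contained proof of its weak convergence. The proof applies one inequality
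first at a solution and then at an arbitrary weak cluster point. It needs no
constraint qualification and no subdifferential calculus. The iterates always
converge weakly to a fixed point, and the limit is an equilibrium point whenever
the stepsizes have infinite sum. This includes the case of bounded subgradients,
on which the original proof relies. An example shows that the original statement,
which lists no such condition, needs one.
\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a nonempty closed convex set in a real Hilbert space $\HH$, and let
$f:\HH\times\HH\to\R$. The associated equilibrium problem reads
\begin{equation}
\text{find } x\in C \text{ with } f(x,y)\ge 0 \text{ for every } y\in C. \tag{$EP$}
\end{equation}
It goes back to Nikaid\^o and Isoda \cite{NI} and Fan \cite{Fan}, and it covers
convex minimization, variational inequalities and Nash games (see \cite{BCPP,BO}).

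Santos and Scheimberg \cite{SS} solved paramonotone problems in finite dimension
by a subgradient method with normalized stepsizes, and Anh and Muu \cite{AM}
combined subgradient steps with a nonexpansive mapping $T$. For $f=f_1+f_2$, Muu,
Duc and Le \cite{MDL} treated the two summands in separate subprograms. Muu and Le
\cite{ML} added a Mann step to that scheme. Their main result
\cite[Theorem~1]{ML} asserts weak convergence to a solution of $(EP)$ fixed by $T$.

In this paper we give a short proof of that result. Its statement needs one
correction. The proof in \cite{ML} uses boundedness of the subgradients to get
$\sum_k\lambda_k=\infty$ for the stepsizes $\lambda_k$. Neither property follows
from the listed assumptions, and the theorem is false if read literally
(Remark~\ref{rem:example}). We prove weak convergence with no added assumption. To
show that the limit solves $(EP)$ we use only $\sum_k\lambda_k=\infty$. The proof
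has the following features.

\begin{itemize}
\item The subprograms are handled by comparing function values. Normal cones, the
sum rule and the constraint qualification of \cite{ML} are not needed.
\item Everything follows from one inequality, \eqref{eq:main}. No convergence
lemma and no theorem on subdifferentials is quoted.
\item The argument works directly with an arbitrary weak cluster point. The proofs
in \cite{MDL,ML}, and that of the related \cite[Theorem~3.4]{Hieu}, identify one
specially chosen cluster point, which suffices only in finite dimension
(Remark~\ref{rem:compare}).
\end{itemize}

Several ingredients are due to others. Inequality \eqref{eq:main} is the estimate
of \cite{ML}, with a corrected constant and stated for all fixed points.
Paramonotonicity is used as in \cite{ML,SS}, and two cluster points are compared
as in Opial's lemma \cite{Opial}. The idea of passing from a given index to a
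nearby one with small residual comes from Bruck's work on demipositive operators
\cite{Bruck1,Bruck2} (see also \cite{PS}). There the two iterates are close in
norm. We have no such bound, because the Mann step is not scaled by $\lambda_k$,
so we compare their distances to the cluster point instead.

Section~\ref{sec:prelim} contains two elementary lemmas. The algorithm and the
proof are in Section~\ref{sec:main}. Section~\ref{sec:appl} treats some special
cases, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\wto$ for weak convergence and $\Sol(C,f)$ for the solution set of
$(EP)$. Every bounded sequence in $C$ has a subsequence converging weakly to a
point of $C$. Throughout, $T:C\to C$ is nonexpansive, that is, $1$-Lipschitz, and
$\Fix(T)$ is its set of fixed points.

\begin{defi}
We call $f$
\begin{itemize}
\item[(i)] \emph{pseudo-monotone} on $C$ if $f(y,x)\le0$ whenever $x,y\in C$ and
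$f(x,y)\ge0$;
\item[(ii)] \emph{paramonotone} on $C$ with respect to $S$ if $S$ contains every
$x\in C$ such that $f(x,x^*)=f(x^*,x)=0$ for some $x^*\in S$.
\end{itemize}
\end{defi}

Expanding the squares shows that, for $u,v\in\HH$ and $t\in[0,1]$,
\begin{equation}\label{eq:convex}
\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2 .
\end{equation}
The next two lemmas are classical. They are the three-point inequality and
Browder's demiclosedness principle \cite{Browder}.

\begin{lem}\label{lem:prox}
Let $\varphi:C\to\R$ be convex, let $u\in\HH$, and let $v$ minimize
$\varphi+\frac12\|\cdot-u\|^2$ over $C$. Then
\[
\|v-p\|^2\le\|u-p\|^2+2\varphi(p)-2\varphi(v)-\|v-u\|^2\qquad\forall p\in C.
\]
\end{lem}

\begin{proof}
Put $h=2\varphi+\|\cdot-u\|^2$. For $0<t<1$, convexity and \eqref{eq:convex} give
\[
h(v)\le h(tp+(1-t)v)\le th(p)+(1-t)h(v)-t(1-t)\|v-p\|^2 .
\]
Thus $(1-t)\|v-p\|^2\le h(p)-h(v)$. Let $t\to0$.
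\end{proof}

\begin{lem}\label{lem:demi}
If $u^j\in C$, $u^j\wto p$ and $\|u^j-Tu^j\|\to0$, then $Tp=p$.
\end{lem}

\begin{proof}
The sequence is bounded and $\|u^j-Tp\|\le\|u^j-Tu^j\|+\|u^j-p\|$. Hence
$\|p-Tp\|^2=\lim_j\big(\|u^j-Tp\|^2-\|u^j-p\|^2\big)\le0$.
\end{proof}

\section{The problem, the algorithm and its convergence}\label{sec:main}

\subsection{The problem and the assumptions}

Let $f=f_1+f_2$, where $f_i:\HH\times\HH\to\R$ and $f_i(x,x)=0$ for $x\in C$.
The problem of \cite{ML} is to
\begin{equation}
\text{find a point of } \Omega:=\Sol(C,f)\cap\Fix(T). \tag{$P$}
\end{equation}
We keep the first two assumptions of that paper.
\begin{itemize}
\item[(A1)] For $x\in C$, each $f_i(x,\cdot)$ is convex and is subdifferentiable
on an open neighborhood of $C$, and $f(\cdot,x)$ is weakly upper semicontinuous
on $C$.
\item[(A2)] $f$ is pseudo-monotone on $C$.
\end{itemize}
Its third assumption, (A3), asks that $C$ have interior points or that each
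$f_i(x,\cdot)$ be continuous somewhere in $C$. We do not use it.

\subsection{The algorithm and its convergence analysis}

Let $\partial_2f_i(x,x)$ denote the subdifferential of $f_i(x,\cdot)$ at $x$.

\begin{algo}[Muu and Le \cite{ML}]\label{alg}
Fix $x^0\in C$, $\gamma\in(0,1)$ and numbers $\beta_k>0$ with
$\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$. For $k=0,1,\dots$, pick
$g_i^k\in\partial_2f_i(x^k,x^k)$, $i=1,2$, and set
\begin{align*}
\lambda_k&=\beta_k/\max\{\beta_k,\|g_1^k\|,\|g_2^k\|\},\\
y^k&=\arg\min\big\{\lambda_kf_1(x^k,y)+\tfrac12\|y-x^k\|^2 : y\in C\big\},\\
z^k&=\arg\min\big\{\lambda_kf_2(x^k,y)+\tfrac12\|y-y^k\|^2 : y\in C\big\},\\
x^{k+1}&=\gamma z^k+(1-\gamma)Tx^k .
\end{align*}
\end{algo}

By (A1), both objectives are strongly convex, coercive and lower semicontinuous on
$C$. So the iterates are well defined and lie in $C$. As is usual for
quasi-Fej\'er sequences \cite{Comb}, we absorb the summable errors into the
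distance and put
\[
V_k(p):=\|x^k-p\|^2+5\gamma\sum_{j\ge k}\beta_j^2 .
\]

\begin{prop}\label{prop:main}
For every $k$ we have $\|z^k-x^k\|^2\le5\beta_k^2$ and, for all $p\in\Fix(T)$,
\begin{equation}\label{eq:main}
V_{k+1}(p)\le V_k(p)+2\gamma\lambda_kf(x^k,p)-\gamma(1-\gamma)\|z^k-Tx^k\|^2 .
\end{equation}
\end{prop}

\begin{proof}
Let $a=\|y^k-x^k\|$ and $b=\|z^k-y^k\|$. For $v\in C$ the choice of $\lambda_k$
gives $\lambda_kf_i(x^k,v)\ge\lambda_k\langle g_i^k,v-x^k\rangle\ge
-\beta_k\|v-x^k\|$. So by Lemma~\ref{lem:prox}, for every $p\in C$,
\begin{align*}
\|y^k-p\|^2&\le\|x^k-p\|^2+2\lambda_kf_1(x^k,p)+2\beta_ka-a^2,\\
\|z^k-p\|^2&\le\|y^k-p\|^2+2\lambda_kf_2(x^k,p)+2\beta_k(a+b)-b^2 .
\end{align*}
Since $4\beta_ka-a^2\le4\beta_k^2$ and $2\beta_kb-b^2\le\beta_k^2$, adding yields
\begin{equation}\label{eq:z}
\|z^k-p\|^2\le\|x^k-p\|^2+2\lambda_kf(x^k,p)+5\beta_k^2 .
\end{equation}
The first claim is the case $p=x^k$. For the second, apply \eqref{eq:convex} to
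$x^{k+1}-p=\gamma(z^k-p)+(1-\gamma)(Tx^k-p)$, and use \eqref{eq:z} and
$\|Tx^k-p\|\le\|x^k-p\|$.
\end{proof}

\begin{thm}\label{thm}
Assume \emph{(A1)}, \emph{(A2)} and $\Omega\ne\emptyset$, and let $f$ be
paramonotone on $C$ with respect to $\Sol(C,f)$. Then the sequence $\{x^k\}$ of
Algorithm~\ref{alg} converges weakly to a fixed point of $T$. The limit solves
$(P)$ if $\sum_k\lambda_k=\infty$, and in particular if $\{g_1^k\}$ and
$\{g_2^k\}$ are bounded.
\end{thm}

\begin{proof}
\emph{Step 1: weak cluster points are fixed points.}
For $q\in\Omega$ we have $f(x^k,q)\le0$ by (A2), so $V_k(q)$ is nonincreasing by
\eqref{eq:main}. Hence $V_k(q)$ converges and $\{x^k\}$ is bounded. Fix
$x^*\in\Omega$ and put $r_k=-f(x^k,x^*)\ge0$. Summing \eqref{eq:main} at $x^*$
shows that
\[
\sum_k\lambda_kr_k<\infty\qquad\text{and}\qquad\|z^k-Tx^k\|\to0 .
\]
As $\|z^k-x^k\|\to0$ too, Lemma~\ref{lem:demi} shows that every weak cluster point
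$p$ of $\{x^k\}$ lies in $\Fix(T)$. So \eqref{eq:main} applies at $p$. The numbers
$f(x^k,p)$ are bounded above, since by (A1) they cannot tend to $+\infty$ along a
weakly convergent subsequence of $\{x^k\}$. Thus there is $M=M(p)>0$ with
\begin{equation}\label{eq:drift}
V_{k+1}(p)\le V_k(p)+M\lambda_k\qquad\forall k .
\end{equation}

\emph{Step 2: if $\sum_k\lambda_k=\infty$, every weak cluster point $p$ lies in
$\Omega$.}
Choose positive numbers $\varepsilon_n\to0$ with
$\sum_{k\ge n}\lambda_kr_k\le\varepsilon_n^2$. Let $m=m(n)$ be the first index
$m\ge n$ with $r_m\le\varepsilon_n$. It exists because $\sum_k\lambda_k=\infty$.
For $n\le k<m$ we have $r_k>\varepsilon_n$, so
$\sum_{n\le k<m}\lambda_k\le\varepsilon_n$, and \eqref{eq:drift} gives
\begin{equation}\label{eq:near}
V_m(p)-V_n(p)\le M\varepsilon_n .
\end{equation}
Let $n\to\infty$ along a subsequence for which $x^n\wto p$ and $x^{m(n)}$ has a
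weak limit $q$. Then $q\in\Fix(T)$ by Step~1. Since $r_{m(n)}\to0$, (A1) gives
$f(q,x^*)\ge0$. Also $f(x^*,q)\ge0$, as $x^*\in\Omega$. By (A2) both values are
zero, and paramonotonicity gives $q\in\Omega$. Now pass to the limit in the
identity
\begin{equation}\label{eq:opial}
2\langle x^m-x^n,q-p\rangle=\big[V_m(p)-V_n(p)\big]-\big[V_m(q)-V_n(q)\big],
\end{equation}
which holds for all $m,n,p,q$. The left side tends to $2\|q-p\|^2$. The first
bracket is at most $M\varepsilon_n$ by \eqref{eq:near}, and the second tends to
$0$ because $V_k(q)$ converges. Hence $p=q\in\Omega$.

\emph{Step 3: there is only one weak cluster point.}
For every weak cluster point $p$, the sequence $V_k(p)$ converges. If
$\sum_k\lambda_k=\infty$, this holds because $p\in\Omega$. Otherwise it holds
because $V_k(p)+M\sum_{j\ge k}\lambda_j$ is nonincreasing by \eqref{eq:drift}.
Given two weak cluster points $p$ and $q$, let $x^n\wto p$ and $x^m\wto q$ along
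subsequences in \eqref{eq:opial}. Both brackets tend to $0$, so $p=q$. The bounded
sequence $\{x^k\}$ therefore converges weakly, and Steps~1 and~2 identify its
limit.

Finally, if the subgradients are bounded, then so is $\beta_k/\lambda_k$, and
$\sum_k\beta_k=\infty$ forces $\sum_k\lambda_k=\infty$.
\end{proof}

The following remarks relate Theorem~\ref{thm} to \cite{ML}. They are not part of
the proof.

\begin{rem}\label{rem:bounded}
In \cite{ML}, boundedness of the subgradients is quoted from
\cite[Proposition~4.1]{VSN}, a result on jointly weakly continuous bifunctions. In
\cite{MDL} it is an explicit assumption. If $f_1$ and $f_2$ are jointly weakly
sequentially continuous on $\HH\times\HH$, it can be seen directly. Suppose that
$\|g_i^k\|\to\infty$ along a subsequence. By Step~1 we may assume that
$x^k\wto p\in C$ along it. Then $v^k:=x^k+g_i^k/\|g_i^k\|^2\wto p$, and
\[
1=\langle g_i^k,v^k-x^k\rangle\le f_i(x^k,v^k)\to f_i(p,p)=0,
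\]
a contradiction.
\end{rem}

\begin{rem}\label{rem:example}
Under (A1)--(A3) and paramonotonicity alone, the limit need not solve $(P)$. Take
$\HH=\R^2$, $C=[-1,1]\times\{0\}$, $T$ the identity, $f_2=0$ and
\[
f_1(x,y)=y_1-x_1+c(x_1)\,y_2,\qquad
c(t)=\begin{cases}1/t,&t>0,\\ 0,&t\le0.\end{cases}
\]
Each $f_i(x,\cdot)$ is affine, and $f(x,y)=y_1-x_1$ whenever $y\in C$. So
(A1)--(A3) and paramonotonicity hold, and $\Omega=\{(-1,0)\}$. Let $x^0=(1,0)$ and
$\beta_k=1/(k+1)$. If $x^k=(t,0)$ with $0<t\le1$, then $g_1^k=(1,1/t)$, so
$\lambda_k\le t$. Hence $y^k=z^k=(t-\lambda_k,0)$ and
$x^{k+1}=(t-\gamma\lambda_k,0)$. By induction every iterate has a positive first
coordinate, so $\{x^k\}$ does not converge to $(-1,0)$. Thus the condition
$\sum_k\lambda_k=\infty$ cannot be deleted from Theorem~\ref{thm}.
\end{rem}

\begin{rem}\label{rem:compare}
The proof in \cite{ML} finds one weak cluster point $\bar x$ for which
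$\|x^k-\bar x\|$ converges, and infers that $x^k\wto\bar x$. This inference fails
in infinite dimension: consider $\bar x=0$ and the sequence
$e_0,e_1,e_0,e_2,e_0,e_3,\dots$, where $\{e_j\}$ is orthonormal. Step~2 avoids it.
Also, \eqref{eq:z} appears in \cite{ML} with $2\beta_k^2$ in place of
$5\beta_k^2$, because $\|z^k-y^k\|$ is replaced there by $\|z^k-x^k\|$ when the
squares are completed. The value of this constant does not affect convergence.
\end{rem}

\section{Applications}\label{sec:appl}

The special cases discussed in \cite{ML} involve several nonexpansive mappings
$T_1,\dots,T_s:C\to C$, such as projections or resolvents. Suppose that they have
a common fixed point, and let $\mu_j>0$ with $\sum_j\mu_j=1$. Then
$T=\sum_j\mu_jT_j$ is nonexpansive and $\Fix(T)=\bigcap_j\Fix(T_j)$
\cite[Proposition~4.34]{BC}. Under its hypotheses, Theorem~\ref{thm} then gives an
equilibrium point fixed by every $T_j$. For models in $\R^n$ with continuous $f_1$
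and $f_2$, the condition on the stepsizes holds automatically by
Remark~\ref{rem:bounded}.

For an example in any dimension, let $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$, where
$\varphi_i:\HH\to\R$ is convex and Lipschitz on bounded sets. Then (A1), (A2) and
paramonotonicity hold. The subgradients are bounded on bounded sets, although
$f_i$ need not be weakly continuous. Hence, if some minimizer of
$\varphi_1+\varphi_2$ over $C$ is fixed by $T$, the iterates converge weakly to
such a minimizer.

\section{Conclusion}\label{sec:concl}

Weak convergence of the Muu--Le algorithm follows from inequality \eqref{eq:main},
once it is applied at weak cluster points as well as at solutions. No constraint
qualification is required. Boundedness of the subgradients serves only to ensure
$\sum_k\lambda_k=\infty$. Without that condition the iterates still converge
weakly to a fixed point, but it may fail to be an equilibrium point.

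\end{document}
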